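# THE APPROXIMATION THRESHOLD FOR CONDITIONING LOW-RANK COORDINATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equivalent factorizations of a low-rank adapter have the same loss but different local convergence rates, set by the condition number of the positive Hessian spectrum. We determine how well this number can be minimized in polynomial time. For arbitrarily many adapters of a fixed rank, with changes of basis and their inverses bounded in norm by $R$, one semidefinite program followed by matrix geometric means comes within the factor $(R^2+R^{-2})/2$ of the best coordinates. Every smaller factor is NP-hard, already at zero-residual minima of underdetermined least-squares losses. This is a case of a general law. When each layer chooses a preconditioner from a fixed compact family and repeats it across its width, the approximation threshold equals a multiplicative distance from the family's convex hull to the family. For families generated by an algebraic matrix group closed under transposition, the problem is either a semidefinite program or NP-hard to approximate within every constant. For one adapter of growing rank and no norm bound, even the factor $2^{L^{1-\delta}}$ on $L$-bit inputs is NP-hard.

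Table 1: **Approximation ratios for the best condition number.** Here $\Gamma_R=(R^2+R^{-2})/2$, and $\Gamma(\mathcal S)$ is the convexity defect (5).

| Setting | Achievable | NP-hard |
|---|---|---|
| Many adapters, fixed rank, budget $R$ | $\Gamma_R+\varepsilon$ | below $\Gamma_R$ |
| Many layers, fixed compact family $\mathcal S$ | $\Gamma(\mathcal S)+\varepsilon$ | below $\Gamma(\mathcal S)$ |
| One adapter, growing rank, no budget | $2^{O(L)}$ | $2^{L^{1-\delta}}$ |
| Many adapters, fixed rank $k$, rational budget $R$, strongly convex product loss | $10k^3$ | below $2\Gamma_R^2/(1+\Gamma_R^2)$ |

## 1 INTRODUCTION

Replacing the factors $(U,V)$ by $(UG,G^{-1}V)$ leaves a low-rank model unchanged and alters its Hessian (Dinh et al., 2017). The purpose of choosing $G$ is faster training, and near a minimum the speed of gradient descent is governed by the ratio of the largest to the smallest positive eigenvalue. For the Frobenius approximation loss, balanced factors minimize this ratio (Castin et al., 2026). For general curvature, Anonymous (2026) develops certificates for convex monotone criteria, such as the largest eigenvalue and the trace, on a bounded set of coordinates. That theory expressly excludes the condition number. This leaves a basic question open: *how close to the best-conditioned coordinates can an efficient rule get?* We answer it exactly for models with many adapters of a fixed rank.

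**A two-adapter example.** Take two rank-one adapters with scalar coordinates $s,t\in[1/4,4]$. The construction in Section 2 gives a least-squares loss whose positive Hessian eigenvalues are

$$t,\qquad t^{-1},\qquad \tfrac4{17}(s+s^{-1}). \tag{1}$$

By symmetry and monotonicity, every convex monotone spectral criterion has a minimizer at $s=t=1$. The condition number there is $17/8$. At $t=1$ and $s\in\{1/4,4\}$ it is one. Good conditioning thus requires a discrete choice of which factor should learn faster.

When measurements couple many such choices, making them well encodes hypergraph coloring. On this budget, which is the one used in the experiments of Anonymous (2026), the number $17/8$ turns out to be the exact limit of polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$.

**Contributions.**

- **An exact threshold.** For many adapters of any fixed rank and any fixed budget $R>1$, the approximation threshold is $(R^2+R^{-2})/2$ (Theorem 1). An explicit rounding attains it (Proposition 2).
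- **A law for preconditioner families.** In the same layered model, the threshold of every fixed compact family is its convexity defect (Theorem 4). For log-linear families, which include those generated by transpose-closed algebraic groups, the defect is one or infinite (Theorem 5).
- **Hardness in restricted settings.** One adapter of growing rank is hard to approximate within almost exponential factors without a budget, and within some constant on every budget (Theorem 6). With many adapters of fixed rank, strong convexity of the product loss permits a budget-independent ratio but no approximation scheme unless $\mathrm P=\mathrm{NP}$ (Proposition 7).

## 2 THE CONDITIONING PROBLEM

Consider $p$ adapters $M_i=U_iV_i$ of inner dimension $k$ and a loss $\frac12\|r(M_1,\dots,M_p)\|^2$ whose residual vanishes at the given factors. Let $B$ be the Jacobian of $r$ with respect to the factors, assumed to have full row rank. The Hessian is $H=B^\top B$.

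**The quantity to be minimized.** Put $S_i=G_iG_i^\top$. A gradient step in the coordinates $(U_iG_i,G_i^{-1}V_i)$ is a step in the original coordinates with preconditioner $\mathcal W(S_i)(X,Y)=(XS_i^{-1},S_iY)$. Pair each row of $X$ with a column of $Y$, padding with zeros so that every adapter has $n$ pairs. We call each pair a *slot*. On every slot the preconditioner is the $2k\times2k$ matrix $W(S_i)=S_i^{-1}\oplus S_i$.

For any tuple $W=(W_1,\dots,W_p)$ of slot matrices, define

$$K(W)=B\,\operatorname{diag}(I_n\otimes W_1,\dots,I_n\otimes W_p)\,B^\top . \tag{2}$$

We write $K(S)$ when $W_i=W(S_i)$. Its eigenvalues are the positive Hessian eigenvalues in coordinates $S$. Set

$$\kappa(S)=\operatorname{cond}K(S)=\lambda_{\max}(K(S))/\lambda_{\min}(K(S)).$$

A step of size $\eta$ multiplies the linearized residual by $I-\eta K(S)$, so the best constant step contracts it by $(\kappa-1)/(\kappa+1)$.

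**The budget.** Following Anonymous (2026), we impose $\|G_i\|,\|G_i^{-1}\|\le R$. Define

$$\mathcal Q_R=\{S:R^{-2}I\preceq S\preceq R^2I\},\qquad \kappa_R^*=\min_{S\in\mathcal Q_R^p}\kappa(S),\qquad \Gamma_R=\tfrac12(R^2+R^{-2}).$$

For $S\succ0$, membership in $\mathcal Q_R$ is equivalent to $S+S^{-1}\preceq2\Gamma_RI$. The infimum without a budget is $\kappa_\infty^*$. Matrix norms are operator norms unless marked otherwise. In complexity statements, $B$ is rational and given explicitly.

**Which instances occur?** Every $B$ comes from linear measurements of the products. Split row $a$ of $B$ into blocks $(X_{a,i},Y_{a,i})\in\mathbb R^{n\times k}\times\mathbb R^{k\times n}$, and put

$$U_i=V_i^\top=\begin{pmatrix}I_k\\0\end{pmatrix},\qquad C_{a,i}=\begin{pmatrix}0&Y_{a,i}\\X_{a,i}&0\end{pmatrix},\qquad r_a=\sum_i\langle C_{a,i},M_i\rangle. \tag{3}$$

These residuals vanish at the stated factors. Their gradients $(C_{a,i}V_i^\top,U_i^\top C_{a,i})$ are the prescribed blocks, padded with zeros. Hardness for arbitrary $B$ is therefore hardness at global minima of least-squares losses, starting from orthonormal balanced factors.

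## 3 FROM A CONVEX RELAXATION TO THE EXACT THRESHOLD

**Theorem 1 (Approximation threshold on a budget).** *Fix $k\ge1$, $1<R<\infty$ and $0<\varepsilon<(\Gamma_R-1)/2$. Let $p$, $n$ and $B$ be the input.*

*(a) A polynomial-time algorithm finds $S\in\mathcal Q_R^p$ with $\kappa(S)\le(\Gamma_R+\varepsilon)\kappa_R^*$.*

*(b) It is NP-hard to distinguish $\kappa_R^*\le1+\varepsilon$ from $\kappa_\infty^*\ge\Gamma_R-\varepsilon$.*

Part (b) applies even to algorithms that may leave the budget, and even when almost perfect conditioning is available inside it.

The ratio $\Gamma_R$ has an explicit realization. Replace $S_i$ and $S_i^{-1}$ by separate symmetric variables $A_i,A_i'$, introduce a scalar $c$, and solve

$$\begin{gathered}\min\ \gamma\quad\text{subject to}\quad I\preceq K(A_1'\oplus A_1,\dots,A_p'\oplus A_p)\preceq\gamma I,\\ \begin{pmatrix}A_i&cI\\cI&A_i'\end{pmatrix}\succeq0,\qquad A_i+A_i'\preceq2c\,\Gamma_RI\qquad(1\le i\le p).\end{gathered} \tag{4}$$

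**Proposition 2 (Geometric-mean rounding).** *For all $p,k$ and every real $B$ of full row rank, the value of (4) is at most $\kappa_R^*$. At any feasible point, $A_i,A_i'\succ0$, and the positive definite solutions of $S_iA_i'S_i=A_i$ satisfy*

$$S\in\mathcal Q_R^p,\qquad \kappa(S)\le\Gamma_R\,\gamma .$$

**Proof idea and use.** The constraints place the spectrum of $A_iA_i'/c^2$ in $[1,\Gamma_R^2]$. The geometric mean divides this discrepancy equally between the two factors. For hardness, we arrange that $K$ sees only sums of $W(S_v)$ over the edges of a hypergraph. A nearly balanced two-coloring by $S_v=R^{\pm2}I$ makes every edge average close to $\Gamma_RI$. If the chromatic number is large, some edge has nearly identical coordinates, and its average has an eigenvalue at most about one (Appendices A and B).

For comparison, an exact minimizer of a convex monotone criterion can lose the factor $R^4$. Replace the last eigenvalue in (1) by $s/R^2$ and use the budget $\mathcal Q_R$. Every such criterion is minimized at $(s,t)=(R^{-2},1)$, where $\kappa=R^4$, although $\kappa_R^*=1$.

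**Corollary 3 (Limits of certificates).** *Fix $k$, $R>1$ and $1\le\rho<\Gamma_R$. Unless $\mathrm{NP}=\mathrm{coNP}$, no sound polynomial-time verifier accepts, for every instance, a polynomial-length pair consisting of rational coordinates $S$ and a proof that $\kappa(S)\le\rho\kappa_R^*$.*

Short optimality certificates, which are available for convex criteria, thus cannot exist in general for the condition number under this assumption.

## 4 GENERAL FAMILIES: THE CONVEXITY DEFECT

Fix a nonempty set $\mathcal S$ of positive definite $d\times d$ matrices. An instance has $p$ layers, each with $n$ slots of dimension $d$, and a rational matrix $B$ of full row rank. Using (2), put

$$\mathrm{OPT}_{\mathcal S}=\inf_{W\in\mathcal S^p}\operatorname{cond}K(W).$$

For positive definite tuples $W,E$ of equal length, let $\operatorname{cond}(W:E)$ be the least ratio $b/a$ of positive numbers with $aE_j\preceq W_j\preceq bE_j$ for all $j$. The *convexity defect* of the family is

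$$\Gamma(\mathcal S)=\sup_{q\ge1}\ \sup_{E\in(\operatorname{conv}\mathcal S)^q}\ \inf_{W\in\mathcal S^q}\operatorname{cond}(W:E)\ \in[1,\infty]. \tag{5}$$

Tuples appear because all layers share one step size.

**Theorem 4 (The defect is the threshold).** *Fix $\mathcal S$ and $\varepsilon>0$.*

*(a) If $1+\varepsilon<\gamma<\Gamma(\mathcal S)$, it is NP-hard to distinguish $\mathrm{OPT}_{\mathcal S}\le1+\varepsilon$ from $\mathrm{OPT}_{\mathcal S}\ge\gamma$.*

*(b) If $\mathcal S$ is compact, a polynomial-time algorithm finds $W\in\mathcal S^p$ with $\operatorname{cond}K(W)\le(\Gamma(\mathcal S)+\varepsilon)\,\mathrm{OPT}_{\mathcal S}$.*

The algorithm optimizes over the convex hull and rounds back to the family. By part (a), this procedure has the optimal worst-case ratio for every compact family, unless $\mathrm P=\mathrm{NP}$.

**Families generated by symmetries.** Let a real algebraic matrix group be closed under transposition, and let $\mathfrak p$ be the space of symmetric matrices in its Lie algebra. By the Cartan decomposition, its preconditioners $gg^\top$ form the set $\exp\mathfrak p$ (Knapp, 2002). The next result covers every linear space $\mathfrak p$, whether or not it comes from a group.

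**Theorem 5 (Dichotomy for log-linear families).** *Fix a linear space $\mathfrak p$ of symmetric matrices, and let $\mathcal S=\exp\mathfrak p$.*

*(a) If $X^2\in\mathfrak p$ for all $X\in\mathfrak p$, then $\mathcal S$ is convex and $\mathrm{OPT}_{\mathcal S}$ is the value of a semidefinite program.*

*(b) Otherwise $\Gamma(\mathcal S)=\infty$, and approximating $\mathrm{OPT}_{\mathcal S}$ within any constant factor is NP-hard.*

The proof takes logarithms of convex combinations far from the identity. A finite defect forces $\mathfrak p$ to be closed under piecewise linear spectral functions that vanish at zero, and hence under squaring (Appendix C).

Scalar, diagonal and block-diagonal families fall under (a). Case (b) contains every nonzero traceless $\mathfrak p$, including the factor gauge $\{(-X)\oplus X\}$. It also contains the Kronecker space $\{X\otimes I+I\otimes Y\}$ and its diagonal version whenever both factors have size at least two. In our model these Kronecker factors act on two modes of a weight tensor whose third mode indexes the slots.

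## 5 HARDNESS WITH ONE ADAPTER

Theorem 1 does not transfer to one adapter by stacking, since off-diagonal entries of $S$ can mix the stacked coordinates. Additional measurements can control this mixing.

**Theorem 6 (One adapter of growing rank).** *Let $p=1$, with $k$ part of the input.*

*(a) Given also an integer $\gamma>3$ in binary, it is NP-hard to distinguish $\kappa_\infty^*\le3$ from $\kappa_\infty^*\ge\gamma$. For every fixed $0<\delta<1$, approximating $\kappa^*_\infty$ within $2^{L^{1-\delta}}$ on $L$-bit inputs is NP-hard.*

*(b) For every fixed $R>1$ there is $\varepsilon_R>0$ such that distinguishing $\kappa_R^*=1$ from $\kappa_\infty^*\ge1+\varepsilon_R$ is NP-hard.*

Cramer's rule gives $\kappa(I)\le2^{O(L)}$. On the exponential scale, therefore, efficient rules can do little better in the worst case than keeping the given factors.

For part (a), the measurements force the eigenvalues of $S+S^{-1}$ onto widely separated scales. At each scale either $S$ or $S^{-1}$ must be large, which records one Boolean value. Auxiliary measurements cancel the influence of larger scales on each clause (Appendix D).

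## 6 STRONGLY CONVEX PRODUCT LOSSES

The losses (3) leave some directions of the products unmeasured. Suppose now that the factors have full rank and $H=J^*\mathcal CJ$, where $\mathcal C\succ0$ is the product Hessian and $J$ applies $(X,Y)\mapsto XV_i+U_iY$ to each adapter. The kernel of $H$ then consists only of changes of factorization. As before, $\kappa(S)$ is the condition number of the positive spectrum in coordinates $S$.

**Proposition 7 (The gauge kernel alone).** *Fix $k$ and a rational $R>1$. Let $p$, the rational full-rank factors and a rational $\mathcal C\succ0$ be the input. Then $\kappa_R^*$ can be approximated within $10k^3$ in polynomial time. Approximating it within any fixed factor below $2\Gamma_R^2/(1+\Gamma_R^2)$ is NP-hard.*

The kernel created by factorization is thus enough for hardness. At fixed rank, a threshold that grows without bound in $R$ requires unmeasured directions as well. Appendix E gives the proof.

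## 7 RELATED WORK

**Optimal preconditioning.** Condition numbers can be minimized by convex programming over diagonal scalings and over convex sets of matrices (Braatz & Morari, 1994; Lu & Pong, 2011; Jambulapati et al., 2023; Qu et al., 2025). This supplies our relaxation step. Li (2026) studies Kronecker families for positive definite Hessians. Peng & Gao (2026) minimize a positive-spectrum condition number by linear programming when the eigenvalues are monomials in the design weights.

Doğan et al. (2025) prove geodesic convexity of $\log\|XAY^{-1}\|+\log\|YA^\dagger X^{-1}\|$ over groups closed under adjoints. For invertible $A$ this is the logarithm of the condition number. Their Theorem 2.2(i) is phrased for rectangular $A$ as well. Reading it as a statement about the true condition number uses $(XAY^{-1})^\dagger=YA^\dagger X^{-1}$, which can fail. Example (1) contradicts that reading, while the invertible case is unaffected.

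**Coordinate selection.** Castin et al. (2026) prove optimality of balancing for the Frobenius loss. For interpolating networks with an injective product Jacobian, they show that balancing minimizes an upper bound. Zhang et al. (2025) and Lebeurrier et al. (2026) select coordinates through other tractable objectives. Our budget and operator formulation come from Anonymous (2026), and the last constraint in (4) is the inverse chord inequality that paper uses for its Theorem 6. The matrix geometric mean is classical (Ando, 1979) and appears both there and in Zhang et al. (2025).

**Hardness and algebraic structure.** Raghavendra (2008) established that a convex relaxation is optimal for every constraint satisfaction problem, assuming the Unique Games Conjecture. Theorem 4 has the same form and needs only $\mathrm P\ne\mathrm{NP}$. Its combinatorial input is the coloring theorem of Guruswami & Lee (2018). Set splitting has been used before to prove hardness of scalar and matrix discrepancy (Charikar et al., 2011; Spielman & Zhang, 2022). Spaces closed under squaring are Jordan algebras, whose role in exactly linear matrix models is known (Jensen, 1988; Pavlov et al., 2024). Theorem 5 shows that a finite convexity defect already forces this structure.

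## 8 LIMITATIONS

The results are worst-case statements about the local rate in fixed coordinates with a common step size. They do not show that trained networks produce hard instances. Theorems 4 and 5 require each layer to repeat its preconditioner over arbitrarily many slots, as adapters do.

Two exact thresholds remain open. For one adapter of growing rank on a fixed budget, the threshold lies between $1+\varepsilon_R$ and $\Gamma_R$. For strongly convex product losses, the bounds in Proposition 7 do not match.

## 9 CONCLUSION

For many adapters of fixed rank, efficient coordinate selection can approach the best local condition number within $(R^2+R^{-2})/2$, and no closer unless $\mathrm P=\mathrm{NP}$. This factor measures the nonconvexity created by tying one factor's preconditioner to the inverse of the other's. Independent preconditioners for the two factors form a block-diagonal family, for which the problem is a semidefinite program.

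## GUIDE TO THE APPENDICES

Appendix A proves the general threshold theorem, and Appendix B evaluates it for factor coordinates. Appendix C proves the dichotomy. Appendices D and E treat one adapter and strongly convex losses. Appendix F separates prior ingredients from new claims.

## A THE CONVEXITY DEFECT AS AN APPROXIMATION THRESHOLD

The definition of relative conditioning, together with the linearity and monotonicity of $K$, gives

$$\operatorname{cond}(W:E)\le\operatorname{cond}(W:E')\operatorname{cond}(E':E),\qquad \operatorname{cond}K(W)\le\operatorname{cond}(W:E)\operatorname{cond}K(E). \tag{6}$$

### A.1 The reduction

We use the following consequence of the main theorem of Guruswami & Lee (2018).

**Coloring theorem.** *Fix integers $Q,c,N\ge2$. Given a $Qc$-uniform hypergraph, it is NP-hard to distinguish these cases.*

- *Yes: some coloring with $c$ colors uses each color at least $Q-1$ times on every edge.*
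- *No: every coloring with $N$ colors has a monochromatic edge.*

**Lemma 8.** *Fix families $\mathcal S\subseteq\mathcal S'$, a tuple $E\in(\operatorname{conv}\mathcal S)^q$, and numbers $\varepsilon>0$ and $\gamma$ with*

$$1+\varepsilon<\gamma<\gamma_E:=\inf_{W\in(\mathcal S')^q}\operatorname{cond}(W:E).$$

*It is NP-hard to distinguish $\mathrm{OPT}_{\mathcal S}\le1+\varepsilon$ from $\mathrm{OPT}_{\mathcal S'}\ge\gamma$.*

*Proof.* **Constants.** By (6), $\gamma_E$ is continuous in $E$. We may therefore make the convex weights rational. Repeating points and using a common denominator $c\ge2$, write

$$E_j=\frac1c\sum_{l=1}^cF_{j,l},\qquad F_{j,l}\in\mathcal S .$$

Choose $0<\delta<1$ and $Q\ge2$ so that

$$(1+\delta)^2\,\frac{Q+c-1}{Q-1}\le1+\varepsilon,\qquad (1+\delta)^2\,\frac{\gamma+\delta}{1-\delta}<\gamma_E. \tag{7}$$

Choose rational invertible matrices $T_j$ with

$$(1+\delta)^{-1}I\preceq T_jE_jT_j^\top\preceq(1+\delta)I. \tag{8}$$

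Put $h=Qc$. Partition the bounded set of tuples $(Z_1,\dots,Z_q)$ with $0\preceq Z_j\preceq h\gamma I$ into $N\ge2$ cells, each of diameter at most $\delta$ in the norm $\max_j\|Z_j\|$. None of these choices depends on the hypergraph. Apply the coloring theorem with $Q,c,N$.

**Construction.** Create a layer $(j,v)$ for each $j\le q$ and each vertex $v$. Give it a separate slot for each occurrence of $v$ in an edge, and add unused slots to equalize widths. For each $j$ and each edge $e$, give $B$ a block of $d$ rows. This block equals $T_j$ on the $h$ slots belonging to $e$ in the layers $(j,v)$, $v\in e$, and is zero elsewhere.

Different blocks have disjoint column supports. Hence $B$ has full row rank, and

$$K(W)=\bigoplus_{j,e}\ T_j\Big(\sum_{v\in e}W_{j,v}\Big)T_j^\top .$$

**Yes instances.** Assign $W_{j,v}=F_{j,l}$ when $v$ has color $l$. Each color occurs between $Q-1$ and $Q+c-1$ times on every edge, so

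$$(Q-1)c\,E_j\preceq\sum_{v\in e}W_{j,v}\preceq(Q+c-1)c\,E_j .$$

By (7) and (8), $\operatorname{cond}K(W)\le1+\varepsilon$.

**No instances.** Suppose an assignment from $\mathcal S'$ satisfies $aI\preceq K(W)\preceq\gamma aI$ for some $a>0$. Put $Z_{j,v}=(h/a)T_jW_{j,v}T_j^\top$. For every $j$ and $e$,

$$I\preceq\frac1h\sum_{v\in e}Z_{j,v}\preceq\gamma I. \tag{9}$$

In particular, $0\preceq Z_{j,v}\preceq h\gamma I$ at each vertex that lies in an edge. Color such a vertex by the cell containing $(Z_{1,v},\dots,Z_{q,v})$, and color isolated vertices arbitrarily.

Some edge is monochromatic. At any vertex $v$ of that edge, each $Z_{j,v}$ is within $\delta$ of the average in (9). Thus $(1-\delta)I\preceq Z_{j,v}\preceq(\gamma+\delta)I$ for all $j$. By (8) and (7),

$$\operatorname{cond}\big((W_{1,v},\dots,W_{q,v}):E\big)\le(1+\delta)^2\frac{\gamma+\delta}{1-\delta}<\gamma_E .$$

This contradicts the definition of $\gamma_E$. □

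Taking $\mathcal S'=\mathcal S$ and choosing $E$ from (5) proves Theorem 4(a).

### A.2 The algorithm

Let $\mathcal S$ be compact and fix a small $\delta>0$. Call $W,W'$ *close* if $(1+\delta)^{-1}W'\preceq W\preceq(1+\delta)W'$. Choose $F_1,\dots,F_m\in\mathcal S$ so that every member of $\mathcal S$ is close to one of them. Choose a rational matrix $\tilde F_l$ close to each $F_l$. These finitely many matrices are constants of the algorithm, which outputs one index $l$ for each layer.

**Relaxation.** Let $\tilde E_i=\sum_l\pi_{il}\tilde F_l$, where each $\pi_i$ is a probability vector. For fixed $\gamma>0$, the function

$$\pi\longmapsto\lambda_{\max}K(\tilde E)-\gamma\,\lambda_{\min}K(\tilde E)$$

is convex on a product of simplices. All eigenvalues of $K(\tilde E)$ lie between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$, because $K(\tilde E)$ is within constant factors of $BB^\top$. Bisection on $\gamma$ and the ellipsoid method (Grötschel et al., 1988) therefore minimize $\operatorname{cond}K(\tilde E)$ within the factor $1+\delta$ in polynomial time. By (6), the resulting value is at most $(1+\delta)^5\,\mathrm{OPT}_{\mathcal S}$.

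**Rounding.** For each $i,l$, compute the extreme eigenvalues $a_{il}\le b_{il}$ of $\tilde E_i^{-1}\tilde F_l$ to relative accuracy $\delta$. We can minimize $\max_ib_{i,l_i}/\min_ia_{i,l_i}$ over all index choices in polynomial time. Try each computed $a_{il}$ as a lower cutoff, select in each layer the smallest $b_{il}$ among the indices meeting the cutoff, and keep the best complete selection.

Apply (5) to the tuple $E_i=\sum_l\pi_{il}F_l$ and replace the matrices it supplies by close net points. This shows that some index choice, and hence the selected one, satisfies

$$\operatorname{cond}\big((F_{l_i})_i:\tilde E\big)\le(1+O(\delta))\,\Gamma(\mathcal S).$$

The second inequality in (6) now gives the ratio $(1+O(\delta))\Gamma(\mathcal S)$. Compactness makes $\Gamma(\mathcal S)$ finite, so a sufficiently small $\delta$ proves Theorem 4(b). □

## B THE THRESHOLD FOR FACTOR COORDINATES

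**Lemma 9.** *Suppose $\begin{pmatrix}A&I\\I&A'\end{pmatrix}\succeq0$ and $A+A'\preceq2\Gamma_RI$. Then $A,A'\succ0$, and the positive definite solution of $SA'S=A$ satisfies*

$$S\in\mathcal Q_R,\qquad W(S)\preceq A'\oplus A\preceq\Gamma_RW(S). \tag{10}$$

*Proof.* A null vector of either diagonal block would give a null vector of the whole positive semidefinite matrix, which the identity blocks exclude. So $A,A'\succ0$, and

$$S=A'^{-1/2}(A'^{1/2}AA'^{1/2})^{1/2}A'^{-1/2}.$$

The Schur complement gives $A'\succeq A^{-1}$. Combining this with $A'\preceq2\Gamma_RI-A$ yields

$$I\preceq A^{1/2}A'A^{1/2}\preceq2\Gamma_RA-A^2\preceq\Gamma_R^2I .$$

Put $Z=S^{-1/2}AS^{-1/2}=S^{1/2}A'S^{1/2}$. Multiplying the two expressions shows that $Z^2$ is similar to $AA'$. Hence $I\preceq Z\preceq\Gamma_RI$, which gives

$$S\preceq A\preceq\Gamma_RS,\qquad S^{-1}\preceq A'\preceq\Gamma_RS^{-1}.$$

Finally, $S+S^{-1}\preceq A+A'\preceq2\Gamma_RI$, so $S\in\mathcal Q_R$. □

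*Proof of Proposition 2.* Any $S\in\mathcal Q_R^p$ gives the feasible point $c=1/\lambda_{\min}K(S)$, $A_i=cS_i$, $A_i'=cS_i^{-1}$, $\gamma=\kappa(S)$.

Conversely, every feasible point has $c>0$. Otherwise all $A_i,A_i'$ would vanish, contradicting $K\succeq I$. Apply Lemma 9 to $(A_i/c,A_i'/c)$, which leaves the equation for $S_i$ unchanged. Then (6) and (10) give $\kappa(S)\le\Gamma_R\gamma$. □

*Proof of Theorem 1.* Let $\mathcal S=\{W(S):S\in\mathcal Q_R\}$ and $\mathcal S'=\{W(S):S\succ0\}$. The hypotheses of Lemma 9 are convex and hold at $(S,S^{-1})$ for each $S\in\mathcal Q_R$. They therefore hold on $\operatorname{conv}\mathcal S$, and (10) gives $\Gamma(\mathcal S)\le\Gamma_R$. Theorem 4(b) proves part (a).

For part (b), take

$$E_1=W(I)=I,\qquad E_2=\tfrac12W(R^2I)+\tfrac12W(R^{-2}I)=\Gamma_RI .$$

Every $W\in\mathcal S'$ has determinant one, so $\lambda_{\min}(W)\le1\le\lambda_{\max}(W)$. If $aE_j\preceq W_j\preceq bE_j$ for $j=1,2$, then $b\ge1$ and $a\Gamma_R\le1$. Thus $\gamma_E\ge\Gamma_R$, and Lemma 8 applies with $\gamma=\Gamma_R-\varepsilon$. □

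*Proof of Corollary 3.* Choose $\varepsilon$ with $\rho(1+\varepsilon)<\Gamma_R-\varepsilon$. On a yes instance of Theorem 1(b), every accepted $S$ has $\kappa(S)\le\rho(1+\varepsilon)$. On a no instance, an accepted $S$ exists and has $\kappa(S)\ge\Gamma_R-\varepsilon$. Given rational $S$, these two ranges can be distinguished in polynomial time. The verifier would therefore supply short witnesses for the no instances of an NP-hard problem. □

## C THE DICHOTOMY

**Closed under squaring.** Polarization gives $XY+YX\in\mathfrak p$ for $X,Y\in\mathfrak p$, so $\mathfrak p$ contains all positive powers of its elements. Polynomial interpolation then gives $f(X)\in\mathfrak p$ whenever $f(0)=0$. Using $e^x-1$ and $\log(1+x)$, we obtain

$$\exp\mathfrak p=\{I+X:X\in\mathfrak p,\ I+X\succ0\}.$$

This set is convex. After absorbing a common scale $c$, $\mathrm{OPT}_{\mathcal S}$ is the infimum of $\gamma$ subject to

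$$I\preceq K(cI+X_1,\dots,cI+X_p)\preceq\gamma I,\qquad c\ge0,\quad X_i\in\mathfrak p,\quad cI+X_i\succeq0 .$$

Allowing equality in the positivity constraints does not change the infimum, since an arbitrarily small increase of $c$ restores strictness. This proves Theorem 5(a).

**Finite defect implies closure.** Suppose $\Gamma(\mathcal S)<\gamma<\infty$. For $X\in\mathfrak p$, $c\in\mathbb R$ and $t>0$, put

$$E_1=\frac{e^{tX}+e^{tc}I}{1+e^{tc}},\qquad E_2=I .$$

Both lie in $\operatorname{conv}\mathcal S$. Hence there are $Y_1,Y_2\in\mathfrak p$ and $a>0$ with $aE_j\preceq e^{Y_j}\preceq\gamma aE_j$. Operator monotonicity of the logarithm gives

$$0\preceq Y_j-\log E_j-(\log a)I\preceq(\log\gamma)I .$$

Subtracting the two relations yields $\|Y_1-Y_2-\log E_1\|\le\log\gamma$. Divide by $t$ and let $t\to\infty$. Since $\mathfrak p$ is closed,

$$h_c(X)\in\mathfrak p,\qquad h_c(x)=\max(x,c)-\max(0,c)=(x-c)_+-(-c)_+ .$$

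On the finite set $\operatorname{spec}X\cup\{0\}$, the functions $(x-c)_+$ span all functions: choosing $c$ just below each point gives an invertible triangular system. Express $x^2$ in this basis and subtract the value at zero. This writes $x^2$ as a linear combination of the $h_c$ on that set, so $X^2\in\mathfrak p$.

If $\mathfrak p$ is not closed under squaring, it follows that $\Gamma(\mathcal S)=\infty$. Theorem 4(a) then proves Theorem 5(b). □

## D ONE ADAPTER

Index the latent coordinates from zero, with standard basis $e_0,\dots,e_{k-1}$. On a slot, write $\|(x,y)\|_S^2=x^\top S^{-1}x+y^\top Sy$. For a coefficient vector $u$, the value $u^\top K(S)u$ is the sum of these squared norms over the slots of $B^\top u$.

### D.1 Proof of Theorem 6(a)

Take a 3-CNF formula $\varphi$ in variables $\xi_1,\dots,\xi_\nu$. Set

$$k=\nu+1,\qquad t=16\gamma^2,\qquad f_j=(4\gamma)^{-j}e_j,\qquad \Delta=\operatorname{diag}(1,t,\dots,t^\nu).$$

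The matrix $B$ has three kinds of rows.

1. One base slot carries the rows $(f_j,f_j)$, $0\le j\le\nu$.
2. Each occurrence of $\xi_i$ or $\neg\xi_i$ has a private slot, which carries auxiliary rows $(f_j,f_j)$ for $j>i$.
3. Each clause has one row supported on its three occurrence slots. Its part is $(0,f_i)$ for the literal $\xi_i$ and $(f_i,0)$ for $\neg\xi_i$.

The rows are nonzero and have disjoint supports, so $B$ has full row rank.

**Satisfiable formulas.** Let $S$ be diagonal with $S_{00}=1$, $S_{ii}=t^i$ for true variables, and $S_{ii}=t^{-i}$ for false ones. Then $K(S)$ is diagonal. A row $(f_j,f_j)$ gives the entry $1+t^{-2j}\in[1,2]$. In a clause row, a true literal contributes one and a false literal contributes $t^{-2i}$. All diagonal entries lie in $[1,3]$, so $\kappa(S)\le3$.

**Decoding an arbitrary coordinate.** Suppose $(\lambda/\gamma)I\preceq K(S)\preceq\lambda I$, and put $Z=S+S^{-1}$. The base rows give

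$$(\lambda/\gamma)\Delta\preceq Z\preceq\lambda\Delta. \tag{11}$$

Since $Z\succeq2I$, we have $\lambda\ge Z_{00}\ge2$. Let $v_0,\dots,v_\nu$ be an orthonormal eigenbasis of $S$, with eigenvalues $s_j$ ordered so that $z_j=s_j+s_j^{-1}$ is nondecreasing. By (11),

$$\lambda t^j/\gamma\le z_j\le\lambda t^j .$$

Declare $\xi_i$ true exactly when $s_i>1$.

**A false literal is nearly cancelled.** Suppose $i\ge1$ and $s_i\le1$, and let $\mathcal V=\operatorname{span}\{e_j:j>i\}$. We claim that some $w\in\mathcal V$ satisfies

$$\|(w,e_i+w)\|_S^2\le4\gamma\lambda t^{i-1}. \tag{12}$$

Let $P$ be the orthogonal projector onto $\operatorname{span}\{v_j:j>i\}$, and $P_+$ the one onto $\operatorname{span}\{v_j:j>i,\ s_j>1\}$. If $i=\nu$, take $w=0$. Otherwise (11) and its inverse give

$$\|Pe_i\|^2\le\frac{Z_{ii}}{z_{i+1}}\le\frac\gamma t,\qquad \|(I-P)w\|^2\le z_i\,w^\top Z^{-1}w\le\frac\gamma t\|w\|^2\quad(w\in\mathcal V).$$

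As $\gamma/t\le1/2$, we have $\|Pw\|^2\ge\|w\|^2/2$ on $\mathcal V$. The dimensions agree, so $P$ maps $\mathcal V$ bijectively onto its own range. Choose $w\in\mathcal V$ with $Pw=-P_+e_i$. In both cases, $\|w\|^2\le2\gamma/t\le1$.

The vector $w$ has no component along any $v_j$ with $j>i$ and $s_j\le1$. On every other eigenvector, $s_j^{-1}\le\lambda t^i$. Therefore

$$w^\top S^{-1}w\le2\gamma\lambda t^{i-1}.$$

The vector $e_i+w$ has no component along any $v_j$ with $j>i$ and $s_j>1$. On every other eigenvector, $s_j\le\lambda t^{i-1}$, where we use $s_i\le1$ and $\lambda t^{i-1}\ge1$. Since $e_i\perp w$,

$$(e_i+w)^\top S(e_i+w)\le2\lambda t^{i-1}.$$

Adding the two bounds proves (12). If instead $s_i>1$, exchanging $S$ and $S^{-1}$ proves the same bound for a vector $(e_i+w,w)$.

**All clauses are satisfied.** Suppose the decoded assignment violates a clause. Give that clause row the coefficient one. In each of its three slots, use the auxiliary rows to add $t^{-i/2}(w,w)$, with $w$ supplied by the preceding step. The resulting coefficient vector has $\|u\|\ge1$, so

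$$\frac\lambda\gamma\le u^\top K(S)u\le\frac{12\gamma\lambda}t=\frac{3\lambda}{4\gamma},$$

a contradiction. An unsatisfiable formula thus has $\kappa(S)>\gamma$ for every $S$.

**Input length.** The instance has $L\le|\varphi|^C\log_2\gamma$ bits for an absolute constant $C$. Choose $\log_2\gamma=|\varphi|^{C'}$, where the integer $C'$ satisfies $(C+C')(1-\delta)<C'$. The reduction remains polynomial, and $\gamma/3>2^{L^{1-\delta}}$ for all large formulas. □

### D.2 Proof of Theorem 6(b)

Given a list of quadruples of Boolean variables, deciding whether some assignment makes exactly two entries true in each quadruple is NP-complete by Schaefer's (1978) dichotomy. Fix a rational $\sigma\in(1,R^2]$ and put

$$\beta=\sigma+\sigma^{-1},\qquad g_0=(1/4-\beta^{-2})^{1/2}\in(0,1/2),\qquad \varepsilon=\varepsilon_R=g_0^2/5 .$$

Let $k$ be the least power of two exceeding the number of variables, and reserve coordinate zero. Using separate slots, make $K(S)$ the direct sum of the following blocks:

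1. the matrices $S+\Theta S^{-1}\Theta$, where the diagonal of the diagonal matrix $\Theta$ ranges over the rows of the $k\times k$ Sylvester–Hadamard matrix;
2. the scalars $(\beta/\sigma)S_{00}$ and $\beta\sigma(S^{-1})_{00}$;
3. the scalars $\frac12\sum_{i\in e}S_{ii}$, one for each quadruple $e$.

A block of the first kind comes from the rows $(\Theta e_j,e_j)$ in one slot. A scalar block comes from one row, since a fixed coefficient $a/b$ is realized by $ab$ slots with entry $1/b$.

Given a satisfying assignment, take $S$ diagonal with entry $\sigma^{-1}$ at false variables and $\sigma$ elsewhere. Then $S\in\mathcal Q_R$ and $K(S)=\beta I$.

Conversely, suppose $\kappa(S)\le1+\varepsilon$, so that $(1-\varepsilon)\lambda I\preceq K(S)\preceq\lambda I$ for some $\lambda$. Since $S_{00}(S^{-1})_{00}\ge1$, the second blocks give $\lambda\ge\beta$. Put $T=S/\lambda$ and $g=(1/4-\lambda^{-2})^{1/2}\ge g_0$.

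The block $\Theta=I$ shows that each eigenvalue $x$ of $T$ satisfies $1-\varepsilon\le x+1/(\lambda^2x)\le1$. Multiplying by $x\le1$ gives $g^2-\varepsilon\le(x-\frac12)^2\le g^2$. Thus $x$ is within $\varepsilon/g_0$ of one of the two numbers $\frac12\pm g$.

Averaging over $\Theta$ removes the off-diagonal entries of $S^{-1}$. The first blocks therefore place $T$ within $\varepsilon$ of a diagonal matrix. By Weyl's inequality, each $T_{ii}$ is within $2\varepsilon\le\varepsilon/g_0$ of an eigenvalue of $T$. Hence there are signs $\chi_i$ with

$$|T_{ii}-\tfrac12-\chi_ig|\le2\varepsilon/g_0 .$$

The third blocks give $|\sum_{i\in e}(T_{ii}-\frac12)|\le2\varepsilon$. Consequently $g\,|\sum_{i\in e}\chi_i|\le9\varepsilon/g_0<2g_0$. A sum of four signs is even, so it must vanish. The signs form a satisfying assignment. □

## E STRONGLY CONVEX PRODUCT LOSSES

### E.1 The upper bound in Proposition 7

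For one adapter, let the columns of $U_\perp$ and $V_\perp$ be rational bases of $\ker U^\top$ and $\ker V$. The map

$$(X,Y)\longmapsto(U_\perp^\top X,\ YV_\perp,\ U^\dagger X+YV^\dagger)$$

is onto, and its kernel $\{(U\Lambda,-\Lambda V)\}$ is that of the product differential. Let $\mathcal L$ be the direct sum of these maps. Then $H=\mathcal L^*C\mathcal L$ for a rational $C\succ0$. With $P(S)=\mathcal L\,\mathcal W(S)\mathcal L^*$,

$$\kappa(S)=\lambda_{\max}\big(C^{1/2}P(S)C^{1/2}\big)\ \lambda_{\max}\big(C^{-1/2}P(S)^{-1}C^{-1/2}\big). \tag{13}$$

The operator $P(S)$ is block diagonal, with three blocks for each adapter:

$$Z\mapsto U_\perp^\top U_\perp ZS^{-1},\qquad Z\mapsto SZV_\perp^\top V_\perp,\qquad F(S):\Lambda\mapsto(U^\top U)^{-1}\Lambda S^{-1}+S\Lambda(VV^\top)^{-1}.$$

The last block has dimension $k^2$.

Give each adapter a distribution on a fixed fine rational net in $\mathcal Q_R$, and replace $P,P^{-1}$ in (13) by their expectations. The two factors become positive convex functions $\phi,\psi$ of the weights. Use $4\phi\psi=\min_{u>0}(u\phi+\psi/u)^2$ and search a geometric grid of $u$ between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$. As in Appendix A.2, this finds weights with $\phi\psi\le\frac{10}9\kappa_R^*$ in polynomial time.

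For each adapter, put $A=\mathbb ES$, $A'=\mathbb ES^{-1}$ and $A''=\mathbb EF(S)^{-1}$. The quantity

$$\frac{\operatorname{tr}(A^{-1}S)}k+\frac{\operatorname{tr}(A'^{-1}S^{-1})}k+\frac{\operatorname{tr}(A''^{-1}F(S)^{-1})}{k^2}$$

has expectation three. Select a net point at which it is at most three. Then

$$S\preceq3kA,\qquad S^{-1}\preceq3kA',\qquad F(S)^{-1}\preceq3k^2A''.$$

The block formulas give $P(S)\preceq3k\,\mathbb EP$ and $P(S)^{-1}\preceq3k^2\,\mathbb E[P^{-1}]$. Therefore $\kappa(S)\le9k^3\phi\psi\le10k^3\kappa_R^*$. □

### E.2 The lower bound in Proposition 7

Fix a large $Q$ and a small rational $\delta>0$. Partition $\{W(S):S\in\mathcal Q_R\}$ into $N\ge2$ cells of diameter at most $\delta$, and apply the coloring theorem with $c=2$. Use one adapter for each vertex and one further adapter numbered zero, all with the factors in (3).

A product variation consists of an upper-left $k\times k$ core, slots formed from the two off-diagonal blocks, and a lower-right block orthogonal to the range of $J$. The operator $J\mathcal W(S)J^*$ acts on a core by $\Lambda\mapsto S\Lambda+\Lambda S^{-1}$ and on a slot by $W(S)$.

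Let $z_0$ be one slot of adapter zero, and assign a separate slot $z_{v,e}$ to each occurrence of $v$ in an edge $e$. Define $\mathcal C=\mathcal C_0+\delta^{-1}\mathcal C_1\succ0$. Here $\mathcal C_0$ is $\delta I$ on the vertex cores and the identity elsewhere, and $\mathcal C_1$ has the quadratic form

$$\Gamma_R\|z_0\|^2+\frac1{2Q}\sum_e\Big\|\sum_{v\in e}z_{v,e}\Big\|^2 .$$

This is the Hessian of a strongly convex quadratic loss centered at the given products.

The vertex cores decouple from the other variables. Their smallest eigenvalue is $\delta\,b(S)$, where

$$b(S)=\min_v\big[\lambda_{\min}(S_v)+\lambda_{\min}(S_v^{-1})\big]\in[2R^{-2},2R^2].$$

All positive eigenvalues outside these cores are at least $R^{-2}$. For small $\delta$, the smallest positive eigenvalue is therefore $\delta\,b(S)$. Since $\|\mathcal C_0\|\le1$, the largest is within $2R^2$ of $\delta^{-1}a(S)$, where

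$$a(S)=\max\Big\{\Gamma_R\|W(S_0)\|,\ \max_e\Big\|\frac1{2Q}\sum_{v\in e}W(S_v)\Big\|\Big\}.$$

Thus $\delta^2\kappa(S)=a(S)/b(S)+O_R(\delta)$, uniformly over instances and feasible coordinates.

On a yes instance, choose $S_0=I$ and $S_v=R^{\pm2}I$ according to the coloring. Then $a\le(1+1/Q)\Gamma_R$ and $b=2\Gamma_R$, so $a/b\le(1+1/Q)/2$.

On a no instance, take any feasible $S$ and color the vertices by their cells. Pick a vertex $v$ of a monochromatic edge, and let $s=\|W(S_v)\|\ge1$. Then $a\ge\max(\Gamma_R,s)-\delta$. One of $\lambda_{\min}(S_v)$ and $\lambda_{\min}(S_v^{-1})$ equals $1/s$, and the other is at most $s$. Hence

$$\frac ab\ge\frac{\max(\Gamma_R,s)-\delta}{s+1/s}\ge\frac{\Gamma_R^2}{1+\Gamma_R^2}-\delta .$$

The last step holds because $\max(\Gamma_R,s)/(s+1/s)$ is minimized over $s\ge1$ at $s=\Gamma_R$. As $Q\to\infty$ and $\delta\to0$, the ratio between the no bound and the yes bound tends to $2\Gamma_R^2/(1+\Gamma_R^2)$. □

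## F PRIOR INGREDIENTS AND NEW CLAIMS

Table 2: Origin of the main statements used or proved above.

| Claim | Status |
|---|---|
| Convex monotone criteria on $\mathcal Q_R$ and their certificates | Anonymous (2026) |
| Optimal conditioning of balanced factors for the Frobenius loss | Castin et al. (2026) |
| Conditioning over convex families by convex programming | Lu & Pong (2011); Jambulapati et al. (2023) |
| Geodesic convexity for invertible matrices | Doğan et al. (2025) |
| Hardness of coloring nearly balanced hypergraphs | Guruswami & Lee (2018) |
| Linear structure of the exponential image of a Jordan algebra | Jensen (1988); Pavlov et al. (2024) |
| Threshold $(R^2+R^{-2})/2$ for many fixed-rank adapters, with explicit rounding | Theorem 1, Proposition 2 |
| Equality of threshold and convexity defect for fixed compact families | Theorem 4 |
| Defect one or infinity for log-linear families | Theorem 5 |
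| Hardness for one adapter; bounds under strong convexity | Theorem 6, Proposition 7 |
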